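# Limits of posterior distributions in nonparametric regression with misspecified symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonparametric regression with a symmetric non-Gaussian error density and unknown scale, when the true errors are symmetric but follow another law. The best approximation within the model may then lie at a fixed distance above or below the regression function, with a free choice of sign at every covariate value. We determine which signs the posterior selects. Under Gaussian priors smoother than Brownian motion it selects one global sign, by a fair coin toss. Under a Brownian motion prior it concentrates at a random step function of signs, which converges in law to the ground state of a continuum random field Ising chain. Under a Brownian prior with diverging amplitude the signs cancel, and integrals of the regression function are consistent for every symmetric error law with full support and an exponential moment.

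**Keywords** Posterior consistency · Misspecification · Symmetric density · Gaussian process prior · Kullback-Leibler minimizer · Random field Ising model

## 1 Introduction

This paper identifies the limit of the posterior distribution in nonparametric regression when the assumed and the true error distributions are both symmetric, but differ. The limit turns out to depend on the smoothness of the prior, and Brownian motion is the borderline case.

Non-Gaussian error densities are usually adopted as a protection against outliers, with no belief that they are exactly right. Choi (2009) proved posterior consistency for a class of symmetric, log-Lipschitz densities with unknown scale, assuming that the density is correct. One may hope that symmetry of the true errors is enough. However, the class contains densities that are not log-concave, such as two-component outlier mixtures in the spirit of Box and Tiao (1968). If the true errors are bimodal, for instance because a binary factor was not recorded, such a density may prefer either mode to the center.

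For a single location parameter this phenomenon is classical. Freedman and Diaconis (1982) showed that it makes M-estimators inconsistent, and Berk (1966) showed that a posterior can oscillate between two Kullback-Leibler minimizers. In infinite dimensions, Kleijn and van der Vaart (2006) and Shalizi (2009) give conditions under which the posterior concentrates where the Kullback-Leibler divergence is nearly minimal. In our problem this says little. The minimizers are all the functions $\eta_0+a_*s$, where $\eta_0$ is the regression function, $a_*>0$ is a constant and $s$ is *any* measurable function with values $\pm1$. We know of no result that says where in such a set a posterior goes.

The answer comes from comparing two quantities. A favorable choice of signs gains order $\sqrt n$ in log-likelihood. Under a prior of smoothness $\alpha$, a change of sign costs roughly $n^{2\alpha/(1+2\alpha)}$. The two balance at $\alpha=1/2$, and there we obtain the exact limit. For rough priors we obtain a positive result that needs no assumption on the minimizers.

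This comparison is the argument of Imry and Ma (1975) for spin systems in a random field. For the Ising chain, the resulting domains were described by Fisher et al. (2001) and established by Collin et al. (2023, 2024). Orlandi and Picco (2009) treat a Kac model. The cost of a sign change has the form found by Modica and Mortola (1977); see Bertini et al. (2024) for double-well path measures without a random field. Our proof for rough priors adapts an idea of Aizenman and Wehr (1990). Thus the limiting variational problem is known, and our contribution is to show that it governs a posterior distribution. The main difficulty is that fluctuations around the two curves $\eta_0\pm a_*$ also contribute order $\sqrt n$, so they must be evaluated exactly.

Section 2 describes the model, and Sect. 3 states the main results. Proofs are in Sect. 4. Section 5 gives an example and two complements, and Sect. 6 concludes.

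## 2 Problem description

### 2.1 Bayesian regression with a misspecified symmetric density

We observe
$$Y_i=\eta_0(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$
where $\eta_0\in C^1[0,1]$. The errors are i.i.d. from a symmetric law $P$ with $\mathrm Ee^{t|\epsilon|}<\infty$ for some $t>0$.

The statistician uses the error density $\phi(\cdot/\sigma)/\sigma$. As in Choi (2009), $\phi$ is symmetric, has a moment generating function near zero, and $\rho=-\log\phi$ is Lipschitz. Since $\phi(y)\le C\int_y^{y+1}\phi$, these conditions imply
$$c|y|-C\le\rho(y)\le C(1+|y|).\tag{1}$$
Here and below, $c$ and $C$ are positive constants that do not depend on $n$.

The prior is $\Pi=\Pi_\eta\times\Pi_\sigma$, where $\Pi_\sigma$ is any fixed law with compact support $S\subset(0,\infty)$. A known scale is thus included. Write $u=\eta-\eta_0$, $u_i=u(x_i)$ and $\rho_\sigma(y)=\rho(y/\sigma)+\log\sigma$. The posterior is proportional to $e^{\ell}\,\mathrm d\Pi$, where
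$$\ell(u,\sigma)=-\sum_{i=1}^n\rho_\sigma(\epsilon_i-u_i).$$
We write $X_n\to_\Pi0$ if $\Pi(|X_n|>\delta\mid Y_1,\dots,Y_n)\to0$ in probability for every $\delta>0$. Equivalently, $X_n\to0$ in probability under the joint law of the data and a posterior draw.

### 2.2 Kullback-Leibler minimizers

Let $M(z,\sigma)=\mathrm E\rho_\sigma(\epsilon-z)$. This function is even in $z$ and grows linearly in $|z|$. Hence its minimizers over $\mathbb R\times S$ form a nonempty compact set $\mathcal M$. If $\rho$ is convex, the minimum is attained at $z=0$. The basic alternative is the following.

**Assumption W** The function $\rho$ has bounded derivatives of orders one to three. Moreover, $\mathcal M=\{(\pm a_*,\sigma_*)\}$ with $a_*>0$ and $\partial_z^2M(a_*,\sigma_*)>0$, and the variables
$$\xi_i^*=\tfrac12\{\rho_{\sigma_*}(\epsilon_i+a_*)-\rho_{\sigma_*}(\epsilon_i-a_*)\}$$
have variance $v^2>0$.

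An example is given in Sect. 5.1. The $\xi_i^*$ are bounded and symmetric. Let $W_n$ be the linear interpolation of $W_n(k/n)=n^{-1/2}\sum_{i\le k}\xi_i^*$. By Donsker's theorem, $W_n$ converges in law to $vW$, where $W$ is a standard Brownian motion.

## 3 Main results

We consider three kinds of prior. Let $B$ be a standard Brownian motion and $\zeta$ an independent standard normal variable.

**Assumption P.1** (*smooth prior*) $\Pi_\eta$ is a fixed centered Gaussian law on $C[0,1]$ with $\mathrm E\{\eta(x)-\eta(y)\}^2\le\tau^2|x-y|^{2\alpha}$ for some $\tau>0$ and $\alpha\in(1/2,1]$. Also,
$$-\log\Pi_\eta(\|\eta-\eta_0-z\|_\infty<\delta)=o(\delta^{-2})\quad\text{as }\delta\to0,$$
uniformly for constants $z$ in bounded sets.

**Assumption P.2** (*Brownian prior*) $\eta=\tau(\zeta+B)$ with fixed $\tau>0$.

**Assumption P.3** (*rough prior*) $\eta=\tau(\zeta+B)$ with $\tau=\tau_n\to\infty$ and $\tau_n=o(\sqrt n/\log n)$.

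Integrated Brownian motion plus an independent linear function with standard normal coefficients satisfies P.1 for every $\eta_0\in C^1$. Indeed, its centered small ball exponent is $O(\delta^{-2/3})$ (Khoshnevisan and Shi 1998), and mollifying $\eta_0$ at scale $\delta$ gives an $o(\delta)$ approximation whose second derivative is $o(1/\delta)$. Assumption P.3 includes the rescalings of Brownian motion that van der Vaart and van Zanten (2007) use for smoothness below $1/2$.

First, a smooth prior commits the posterior to one of the two curves $\eta_0\pm a_*$.

**Theorem 1** *Under Assumptions W and P.1, $\sigma-\sigma_*\to_\Pi0$ and*
$$\|\eta-\eta_0-a_*\operatorname{sign}W_n(1)\|_1\to_\Pi0 .$$
*Each sign has limiting probability $1/2$.*

Second, a Brownian prior lets the posterior switch between the curves. Let $\mathcal S\subset L^1[0,1]$ be the set of step functions with values $\pm1$, which we call *profiles*. Let $J(s)$ be the number of jumps of $s$ in $(0,1)$. For $f\in C[0,1]$ define
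$$H_f(s)=\int_0^1s\,\mathrm df-\gamma J(s),\qquad 
\gamma=\frac1\tau\int_{-a_*}^{a_*}\sqrt{2\{M(z,\sigma_*)-M(a_*,\sigma_*)\}}\,\mathrm dz .$$
The first integral is a finite signed sum of increments of $f$.

**Theorem 2** *Suppose that Assumptions W and P.2 hold, and let $\hat s_n$ be any measurable choice of maximizer of $H_{W_n}$ over $\mathcal S$.*

1. *We have $\sigma-\sigma_*\to_\Pi0$ and $\|\eta-\eta_0-a_*\hat s_n\|_1\to_\Pi0$.*
2. *Almost surely, $H_{vW}$ has a unique maximizer $\hat s$, and $\hat s_n$ converges in law to $\hat s$ in $L^1$.*

Thus the posterior becomes certain of jumps that $\eta_0$ does not have. Their limit law depends on $\phi$, $P$ and the prior only through $\gamma/v$.

Third, a rough prior recovers the center of symmetry on average.

**Theorem 3** *Suppose that Assumption P.3 holds, and that either $P$ has support $\mathbb R$ or Assumption W holds. Then, for every bounded measurable $g$,*
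$$\int_0^1g(x)\{\eta(x)-\eta_0(x)\}\,\mathrm dx\to_\Pi0 .$$

When $P$ has full support, Theorem 3 requires nothing of $\phi$ or $\mathcal M$ beyond Sect. 2.1. By Theorems 1 and 2 and Proposition 1 below, it is false with P.1 or P.2 in place of P.3.

## 4 The proofs of main results

"With high probability" means with probability tending to one. Sets of parameters are *negligible* if their prior probability is $o(e^{-Kn})$ for every $K$. The complement of $E_n=\{\|u\|_\infty\le n\}$ is negligible under all three priors.

### 4.1 Concentration near the minimizers

In this subsection any of P.1–P.3 may hold, with $\alpha=1/2$ in the last two cases. Choose $m=m_n$ with $n\tau^2m^{-1-2\alpha}\to0$ and $m\log n=o(n)$. Under P.1 take $m=\lceil n^\omega\rceil$ with $1/(1+2\alpha)<\omega<1/2$. We write $|u-\bar u|^2=\sum_i(u_i-\bar u_i)^2$.

**Lemma 1** *There are sets $N_n\subset\mathbb R^n$ with $\log|N_n|\le Cm\log n$, and measurable maps $u\mapsto\bar u\in N_n$ on $E_n$, such that for every fixed $A$ and all large $n$,*
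$$\int_{E_n}e^{A|u-\bar u|^2}\,\mathrm d\Pi_\eta\le e^m .$$

*Proof* Let $k_1\ge k_2\ge\cdots$ be the eigenvalues of the covariance matrix of $(\eta(x_i))_i$. Approximation by step functions with $l$ steps gives $\sum_{j>l}k_j\le n\tau^2l^{-2\alpha}$. Taking $l=\lfloor m/2\rfloor$ shows that $\sum_{j>m}k_j=o(m)$ and $k_{m+1}\to0$.

Project $(\eta(x_i))_i$ on the first $m$ eigenvectors, round to a $1$-net of the ball of radius $Cn^{3/2}$ in their span, and subtract $(\eta_0(x_i))_i$. This defines $\bar u$. The integral is at most $e^A\prod_{j>m}(1-2Ak_j)^{-1/2}=e^{o(m)}$. □

Let $S_n\subset S$ be an $n^{-3}$-net with $O(n^3)$ points. If $u\in E_n$ and $\max|\epsilon_i|\le n$, then rounding $\sigma$ to $S_n$ changes $\ell$ by $O(1/n)$.

**Lemma 2**

(a) *For each $\delta>0$, with high probability $\int e^\ell\mathrm d\Pi\ge e^{-n(\min M+\delta)}$. The posterior probability of negligible sets tends to zero in probability.*

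(b) $\int_0^1|u(x)-u_{\lceil nx\rceil}|\,\mathrm dx\to_\Pi0$.

(c) *Let $|G(y,z,\sigma)|\le C(1+|y|)$, and let $G$ be Lipschitz in $z$ with constant $C$ and in $\sigma$ with constant $C(1+|y|+|z|)$. Put $\bar G(z,\sigma)=\mathrm EG(\epsilon,z,\sigma)$. For any nonrandom index sets $I_n$,*
$$n^{-1}\sum_{i\in I_n}\{G(\epsilon_i,u_i,\sigma)-\bar G(u_i,\sigma)\}\to_\Pi0 .$$

(d) $n^{-1}\sum_i\operatorname{dist}\{(u_i,\sigma),\mathcal M\}\to_\Pi0$.

*Proof* (a) Regard a point of $\mathcal M$ as a constant function and a scale. With high probability $\ell\ge-n(\min M+\delta/2)$ on a fixed small uniform neighborhood of it. This neighborhood has fixed positive mass under P.1 and P.2. Under P.3 its mass is at least $e^{-C\tau^2}=e^{-o(n)}$, by the Cameron-Martin formula and the Brownian small ball estimate. The second claim follows because $\ell\le Cn$.

(b) The prior mean of the integral tends to zero. For $|g|\le1$, the prior variance of $\int g(x)\{u(x)-u_{\lceil nx\rceil}\}\mathrm dx$ is at most $\tau^2n^{-2\alpha}$ under P.1, and at most $\tau^2n^{-2}$ under P.2 and P.3. Both bounds are $o(1/n)$. By Gaussian concentration, the set where the integral exceeds $\delta$ is negligible.

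(c) By Lemma 1, $\{u\in E_n:|u-\bar u|^2>\delta^2n\}$ is negligible. On the rest of $E_n$, replacing $u$ by $\bar u$ and rounding $\sigma$ changes the average by at most $C\delta$. For fixed $(\bar u,\sigma)$, Bernstein's inequality bounds the probability of a deviation $\delta$ by $2e^{-cn}$. Take a union bound over the $e^{o(n)}$ points of $N_n\times S_n$.

(d) Apply the proof of (c) to $G=\rho_\sigma(y-z)-\rho_\sigma(z)$. It shows that, with high probability, $\ell\le-\sum_iM(u_i,\sigma)+\delta n$ outside a negligible set. With (a) this gives $n^{-1}\sum_iM(u_i,\sigma)-\min M\to_\Pi0$. Finally, continuity and (1) give $\operatorname{dist}(\cdot,\mathcal M)\le\delta+C_\delta(M-\min M)$. □

### 4.2 Reduction to a fixed scale

Assume W. By Lemma 2, the posterior concentrates on $|\sigma-\sigma_*|\le\delta_n$ for some $\delta_n\to0$. After rounding $\sigma$, it suffices to study the conditional posterior given $\sigma\in S_n$ with $|\sigma-\sigma_*|\le\delta_n$. All estimates in Sects. 4.2–4.4 hold simultaneously for these $\sigma$.

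By the implicit function theorem, $M(\cdot,\sigma)$ has exactly two minimizers $\pm a$, where $a=a(\sigma)$ is $C^1$ near $\sigma_*$. Put
$$V(z)=M(z,\sigma)-M(a,\sigma),\qquad\kappa=V''(a),\qquad D(w)=\min(w^2,|w|).$$
Then $V(z)\ge cD(|z|-a)$. Define
$$\ell_i(z)=\tfrac12\{\rho_\sigma(\epsilon_i-a)+\rho_\sigma(\epsilon_i+a)\}-\rho_\sigma(\epsilon_i-z),\qquad\xi_i=\ell_i(a).$$
We have $\mathrm E\ell_i(z)=-V(z)$ and $\ell_i(-a)=-\xi_i$. The centered function $f_i=\ell_i+V$ satisfies $|f_i|\le C(1+|\epsilon_i|)$, and its first three derivatives are bounded by $C$. The conditional posterior probability of a set $A$ is $Z(A)/Z$, where
$$L(u)=\sum_i\ell_i(u_i),\qquad Z(A)=\int_Ae^L\,\mathrm d\Pi_\eta,\qquad Z=\int e^L\,\mathrm d\Pi_\eta .$$
The derivatives $\mathrm d\xi_i/\mathrm d\sigma$ are centered with bounded variance. Doob's inequality, integrated over $|\sigma-\sigma_*|\le\delta_n$, therefore gives with high probability
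$$\sup_x\Big|n^{-1/2}\sum_{x_i\le x}\xi_i-W_n(x)\Big|=o(1).\tag{2}$$

We next attach a profile $s=s_u$ to each continuous $u$. Fix $b\in(0,a_*)$, and let $T$ be the first time that $|u|\ge b$. Put $s=\operatorname{sign}u(T)$ on $[0,T]$, and afterwards reverse $s$ whenever $su$ reaches $-b$. If $|u|<b$ throughout, put $s=1$ and $T=\infty$.

Since $su\ge-b$, the residual $w=u-as$ satisfies
$$|w|\le C_b\big||u|-a\big|,\qquad D(w)\le C_bV(u).\tag{3}$$
Lemma 2(b) and (d) now give
$$\|u-a_*s_u\|_1\to_\Pi0.\tag{4}$$
It remains to locate $s_u$.

### 4.3 Proof of Theorem 1

Write $s=s_u$, $s_i=s(x_i)$ and $J=J(s)$.

**Lemma 3** *Under W and P.1, with high probability, for all $u\in E_n$,*
$$L(u)\le\sum_is_i\xi_i-\frac12\sum_iV(u_i)+R(u)+C\{m+\min(J,n)\}\log n,$$
*where $\int_{E_n}e^{2R}\,\mathrm d\Pi_\eta\le e^{2m}$.*

*Proof* We have $L(u)=\sum s_i\xi_i-\sum V(u_i)+\sum\{f_i(u_i)-f_i(as_i)\}$. For fixed $z,z'$ and small $t>0$, the bounds on $f_i$ and $f_i'$ give
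$$\mathrm Ee^{t\{f_i(z)-f_i(z')\}}\le e^{Ct^2D(z-z')}.$$
There are at most $2n^j$ sign vectors with $j$ changes. A union bound over these and over $N_n\times S_n$ shows that, with high probability,
$$\sum_i\{f_i(\bar u_i)-f_i(as_i)\}\le Ct\sum_iD(\bar u_i-as_i)+C_t\{m+\min(J,n)\}\log n .$$
By (3), $D(\bar u_i-as_i)\le CV(u_i)+4(u_i-\bar u_i)^2$. For small fixed $t$, the first term on the right is thus at most $\frac12\sum V(u_i)+|u-\bar u|^2$.

Take $R=|u-\bar u|^2+\sum\{f_i(u_i)-f_i(\bar u_i)\}$. Hoeffding's lemma gives $\mathrm Ee^{2R}\le e^{C|u-\bar u|^2}$. By Lemma 1, Fubini's theorem and Markov's inequality, the integral bound fails with probability at most $|S_n|e^{-m}$. □

*Paths with a sign change.* Fix $1/2<\beta'<\beta<\alpha$, and let $[u]$ be the $\beta$-Hölder seminorm. By the theorems of Kolmogorov and Fernique, $\int e^{2c_0[u]^2}\mathrm d\Pi_\eta<\infty$ for some $c_0>0$. In particular, we may discard the negligible set $\{[u]>n^{\beta'}\}$.

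Each jump of $s$ requires a separate crossing of $[-b,b]$, which takes time at least $(2b/[u])^{1/\beta}\gg1/n$. Hence
$$\frac12\sum_iV(u_i)+c_0[u]^2\ge cnJ[u]^{-1/\beta}+c_0[u]^2\ge c'(nJ)^{2\beta/(2\beta+1)} .$$
With high probability, $|\sum_{i\in I}\xi_i|\le|I|^{1/2}\log n$ for all intervals of indices $I$. By the Cauchy-Schwarz inequality, $\sum s_i\xi_i\le\sqrt{n(J+1)}\log n$. As $2\beta/(2\beta+1)>1/2$, Lemma 3 yields
$$L\le R+c_0[u]^2-\sqrt n\qquad\text{when }J\ge1 .$$
By Cauchy-Schwarz again, these paths contribute at most $Ce^{m-\sqrt n}$ to $Z$.

*Paths without a sign change.* Lemma 3 and (2) give
$$Z(E_n\cap\{s\equiv\pm1\})\le\exp[\sqrt n\{\pm W_n(1)+o(1)\}].$$
By P.1 there is $r=o(n^{-1/4})$ such that the balls $A_\pm=\{\|u\mp a\|_\infty<r\}$ have prior mass $e^{-o(\sqrt n)}$. The prior average of $L$ over $A_\pm$ equals $\pm\sum\xi_i+O(nr^2)$, plus a sum of $n$ independent centered terms bounded by $Cr$. Hoeffding's and Jensen's inequalities therefore give
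$$Z\ge\exp[\sqrt n\{|W_n(1)|-o(1)\}].$$
Since $W_n(1)$ converges in law to $N(0,v^2)$, the posterior concentrates on $s\equiv\operatorname{sign}W_n(1)$. Together with (4), this proves Theorem 1. □

### 4.4 Proof of Theorem 2

#### 4.4.1 A stochastic integral for the log-likelihood

We smooth the log-likelihood over distances of order $n^{-1/2}$, in the manner of the perturbed test functions of Kushner (1984). Fix $t\in(0,1]$, and put
$$\mu=t\sqrt\kappa,\qquad\lambda=\tau\mu\sqrt n,\qquad r=n^{1/4}\log n,$$
$$Q(x,z)=\sum_{x_i>x}e^{-\lambda(x_i-x)}\ell_i(z)+nV(z)\int_x^1e^{-\lambda(y-x)}\mathrm dy .$$
Primes on $Q$ denote derivatives in $z$. We have $\partial_xQ=\lambda Q-nV$ between design points, $Q$ jumps by $-\ell_i$ at $x_i$, and $Q(1,\cdot)=0$.

For fixed data, $Q$ is deterministic, and $\mathrm du=\tau\,\mathrm dB-\eta_0'\,\mathrm dx$ under the prior. Itô's formula gives
$$L(u)=Q(0,u(0))+\int_0^1Q'\,\mathrm du+\int_0^1\Big\{\lambda Q+\frac{\tau^2}2Q''-nV(u)\Big\}\mathrm dx,\tag{5}$$
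where $Q$ and its derivatives are evaluated at $(x,u(x))$.

For a profile $s$ put $q_s(x)=Q(x,as(x))$ and $p_s(x)=Q'(x,as(x))$. Let $\nu^2=\operatorname{Var}\ell_i'(a)$, which equals $\operatorname{Var}\ell_i'(-a)$ by symmetry. Define
$$\Lambda_\mu=\tau\Big(\frac{\nu^2}{4\mu}-\frac\mu2\Big),\qquad\Lambda=\Lambda_{\sqrt\kappa}.$$

**Lemma 4** *With high probability, for all $x\in[0,1]$ and $|z|\le n$,*
$$|Q(x,z)|\le C(r+|z|),\qquad|Q'(x,z)|+|Q''(x,z)|\le Cr,\tag{6}$$
*and, uniformly in $s\in\mathcal S$,*
$$\int_0^1\Big(\lambda q_s+\frac{\tau^2}2p_s^2-\frac\lambda2\Big)\mathrm dx=\sqrt n\Big[\int s\,\mathrm dW_n+\Lambda_\mu+o(1)\{J(s)+1\}\Big].\tag{7}$$

*Proof* We have $Q=\sum_{x_i>x}e^{-\lambda(x_i-x)}f_i(z)+O(1)V(z)$, where the factor $O(1)$ does not depend on $z$. The squared weights sum to $O(\sqrt n)$. By Bernstein's inequality, the sum and its first two derivatives exceed $r$ in absolute value with probability at most $Ce^{-c\log^2n}$. Grids of polynomial size in $x$ and $z$ give (6).

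Let $q(x)=Q(x,a)=-Q(x,-a)$. Then
$$\lambda\int_0^xq=\sum_{x_i\le x}\xi_i+q(x)-q(0).$$
With (2) and (6), this handles the first term of (7).

Next, $\int_0^xQ'(y,\pm a)^2\mathrm dy$ is a quadratic form in the independent, centered, bounded variables $\ell_i'(\pm a)$. Its mean is $x\nu^2n/(2\lambda)+O(1)$. Its matrix $A$ satisfies $0\le A_{ij}\le e^{-\lambda|x_i-x_j|}/(2\lambda)$, so $\|A\|\le C$ and $\|A\|_F^2\le C\sqrt n$. The Hanson-Wright inequality (Rudelson and Vershynin 2013) bounds the probability of a deviation $y$ by
$$2\exp\{-c\min(y^2/\|A\|_F^2,\ y/\|A\|)\}.$$
Take $y=n^{1/3}$ and a union bound over a grid in $x$. Summing over the $J(s)+1$ intervals on which $s$ is constant gives (7). □

#### 4.4.2 The upper bound

**Lemma 5** *For every $\delta>0$ there is $b\in(0,a_*)$ such that, with high probability, for all Borel sets $\mathcal A\subset\mathcal S$,*
$$n^{-1/2}\log Z(E_n\cap\{s_u\in\mathcal A\})\le\Lambda+\delta+\sup_{s\in\mathcal A}\{H_{W_n}(s)+\delta J(s)\}.$$

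*Proof* It suffices to prove this with a fixed multiple of $\delta$. Choose $t<1$ with $|\Lambda_\mu-\Lambda|<\delta$. For a small $d>0$ put $b=a_*-2d$, and let $\psi$ be the sum of two smooth functions:

- The first is $-\mu(z-a)$ times a cutoff with values in $[0,1]$, equal to one on $|z-a|\le d/2$ and zero on $|z-a|\ge d$.
- The second is nonpositive and supported in $(-b,b)$. There it is close to $-\sqrt{2V}$ in $L^1$ and strictly smaller in absolute value.

Let $\Psi(z)=\int_a^z\psi$. Since $\mu^2<\kappa$, we can arrange that
$$\psi^2/2\le(1-c)V,\qquad\Psi(-b)-\Psi(b)\ge\tau(\gamma-\delta),\tag{8}$$
that $\Psi\ge-\tau\delta$ everywhere, and that $|\Psi|\le\tau\delta$ on $[b,\infty)$. The constants below may depend on these choices.

Write $s=s_u$, $w=u-as$ and $p=p_s$. Define the adapted processes
$$\chi=s\psi(su)1_{\{x\ge T\}},\qquad\theta=Q'+\sqrt n\,\chi/\tau .$$
Itô's formula on each interval of constancy of $s$ gives
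$$\int\chi\,\mathrm du=I-\frac{\tau^2}2\int\psi'(su)1_{\{x\ge T\}}\mathrm dx.$$
Here $I=0$ if $T=\infty$, and otherwise
$$I=\Psi(s(1)u(1))-\Psi(|u(T)|)+J(s)\{\Psi(-b)-\Psi(b)\}.$$
In both cases $I\ge\tau\{(\gamma-\delta)J(s)-2\delta\}$.

Let $\mathcal E=\exp(\tau\int\theta\,\mathrm dB-\frac{\tau^2}2\int\theta^2\mathrm dx)$. Substituting $Q'=\theta-\sqrt n\chi/\tau$ in (5) gives
$$L=Q(0,u(0))+\log\mathcal E-\sqrt n\,I/\tau+\int\Upsilon\,\mathrm dx,$$
where
$$\Upsilon=\frac{\tau^2}2Q'^2+\tau\sqrt n\,\chi Q'+\lambda Q+\frac{\tau\sqrt n}2\psi'(su)1_{\{x\ge T\}}+\frac{\tau^2}2Q''-\theta\eta_0'-n\Big\{V(u)-\frac{\chi^2}2\Big\}.$$

If $|w|\le d/2$, then $x\ge T$, $\chi=-\mu w$ and $\psi'(su)=-\mu$. Otherwise $D(w)$ is bounded below. Hence (6) and Taylor's formula give, on $E_n$,
$$\begin{aligned}
\lambda Q&=\lambda q_s+\lambda pw+O(\sqrt n\,rD(w)),\\
\tau\sqrt n\,\chi Q'&=-\lambda pw+O(\sqrt n\,rD(w)),\\
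\tau\sqrt n\,\psi'(su)1_{\{x\ge T\}}&=-\lambda+O(\sqrt n\,D(w)),\\
|Q'^2-p^2|+|Q''|+|\theta\eta_0'|&\le C\{r+r^2\min(1,|w|)\}\le C\{r+r^3D(w)\}.
\end{aligned}$$
The terms $\lambda pw$ cancel. Since $\sqrt n\,r\le r^3=o(n)$, (3) and (8) show that the last term of $\Upsilon$ absorbs every error containing $D(w)$. Thus
$$\Upsilon\le\lambda q_s+\frac{\tau^2}2p^2-\frac\lambda2+Cr.$$
By (6) and (7), on $E_n$ and for large $n$,
$$L\le\log\mathcal E+C|u(0)|+\sqrt n\{\Lambda+H_{W_n}(s)+2\delta J(s)+4\delta\}.$$
Under the prior, $\mathcal E$ has conditional mean at most one given $u(0)$, and $u(0)$ is normal. Exponentiating and integrating proves the lemma. □

#### 4.4.3 The lower bound

**Lemma 6** *For each fixed $s\in\mathcal S$ and $\delta>0$, with high probability*
$$n^{-1/2}\log Z\ge\Lambda+H_{W_n}(s)-\delta .$$

*Proof* Take $\mu=\sqrt\kappa$ and write $p=p_s$. Let $g$ be the continuous path that equals $as$ except in a window at each jump of $s$. In each window it moves between $\pm a$ with speed $|g'|=\tau\sqrt{2n\{V(g)+\delta'\}}$. The windows have length $O(n^{-1/2})$, and for small fixed $\delta'>0$,
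$$\int\Big\{\frac{g'^2}{2\tau^2}+nV(g)\Big\}\mathrm dx\le\int\frac{g'^2}{\tau^2}\mathrm dx\le\sqrt n\{\gamma J(s)+\delta/2\}.\tag{9}$$

Let $\Pi'$, with expectation $\mathrm E'$, be the law of $u=g+w$, where
$$w(0)\sim N(0,n^{-1/2}),\qquad\mathrm dw=\tau\,\mathrm dB+\tau^2\theta\,\mathrm dx,\qquad\theta=p-\lambda w/\tau^2 .$$
By (6), $w(x)$ is normal with mean $O(r/\sqrt n)$ and variance $O(n^{-1/2})$. Thus $w=O(r/\sqrt n)$ and $\theta=O(r)$ in every $L^k(\Pi')$. By Girsanov's theorem and $\int|g'|=O(1)$, the Kullback-Leibler divergence of $\Pi'$ from the prior law of $u$ is
$$\mathrm{KL}=\int\frac{g'^2}{2\tau^2}+\frac{\tau^2}2\mathrm E'\!\int\theta^2+O(r).$$

Now take $\mathrm E'$ in (5). The event $|u(x)|>n$ contributes $o(1)$, because it has a Gaussian tail and the integrands are polynomially bounded. Outside the windows, Taylor expansion at $as$ has expected error $O(r^3/\sqrt n)$. Inside them, $Q'g'$, $\lambda Q$ and $n\{V(u)-V(g)\}$ are $O(\sqrt n\,r)$, so the windows add an error $O(r)$. We obtain
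$$\mathrm E'L=\mathrm E'\!\int\Big\{\tau^2p\theta+\lambda q_s+\lambda pw-\frac{\kappa n}2w^2-nV(g)\Big\}\mathrm dx+o(\sqrt n).$$
Since $\kappa n=\lambda^2/\tau^2$,
$$\tau^2p\theta+\lambda pw-\frac{\kappa n}2w^2-\frac{\tau^2}2\theta^2=\frac{\tau^2}2p^2+\lambda w\theta .$$
Itô's formula for $w^2$ gives $\mathrm E'\int w\theta=-1/2+o(1)$. Hence $\mathrm E'L-\mathrm{KL}$ equals the left side of (7) minus the left side of (9), up to $o(\sqrt n)$. Jensen's inequality gives $\log Z\ge\mathrm E'L-\mathrm{KL}$, and the lemma follows. □

#### 4.4.4 The variational problem

**Lemma 7**

(a) *For every $f\in C[0,1]$, $H_f$ attains its maximum.*

(b) *If the maximizer $s^f$ is unique and $\varepsilon>0$, there is $\delta>0$ such that $\|\tilde f-f\|_\infty<\delta$ implies*
$$\sup_{\|s-s^f\|_1\ge\varepsilon}\{H_{\tilde f}(s)+\delta J(s)\}<H_{\tilde f}(s^f)-3\delta .$$

(c) *For $f=vW$, the maximizer is almost surely unique.*

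*Proof* We have
$$|H_f(s)-H_{\tilde f}(s)|\le2\{J(s)+1\}\|f-\tilde f\|_\infty.\tag{10}$$
Approximate $f$ by $C^1$ functions. This shows that $H_f\le C_f-\gamma J/2$, and that $s\mapsto\int s\,\mathrm df$ is continuous on each compact set $\{J\le j\}$. As $J$ is lower semicontinuous, (a) and (b) follow.

For (c), fix a rational $x\in[0,1]$. The function $t\mapsto\max_s\{H_{vW}(s)+t\int_0^xs\}$ is convex. By Fubini's theorem, it is almost surely differentiable at some fixed $t$. The law of $vW+t\min(\cdot,x)$ is equivalent to that of $vW$, so the function is also almost surely differentiable at zero. This forces all maximizers to have the same value of $\int_0^xs$. Since this holds for every rational $x$, they coincide. □

To finish the proof of Theorem 2, fix $\varepsilon>0$. By (c), the open balls in (b) cover a set of full measure for $vW$. Choose finitely many whose union has probability above $1-\varepsilon$. For large $n$, $W_n$ lies in this union with probability above $1-2\varepsilon$.

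Apply Lemmas 5 and 6 with the smallest of the radii $\delta$ and with the finitely many profiles $s^f$. If $W_n$ lies in the ball centered at $f$, then
$$Z(E_n\cap\{\|s_u-s^f\|_1\ge\varepsilon\})/Z\le e^{-\delta\sqrt n},\qquad\|\hat s_n-s^f\|_1<\varepsilon .$$
With (4) this proves the first assertion. By (b), any selection of maximizers is continuous at each $f$ with a unique maximizer. The continuous mapping theorem gives the second assertion. □

### 4.5 Proof of Theorem 3

For $y\in\mathbb R^n$, let $\ell_y$ be the log-likelihood with $y$ in place of $\epsilon$, and put $F(y)=\log\int e^{\ell_y}\mathrm d\Pi$. This function is Lipschitz in each coordinate with constant $C$. The Efron-Stein inequality gives
$$\operatorname{Var}F(\epsilon)\le Cn.\tag{11}$$

#### 4.5.1 Reversing the errors on blocks

**Lemma 8** *For each fixed $K$ there are partitions of $\{1,\dots,n\}$ into $K$ consecutive blocks, of length at most $2n/K$, with the following property. If $e\in\{\pm1\}^n$ assigns a fixed sign to each block and $e\epsilon=(e_i\epsilon_i)_i$, then*
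$$F(e\epsilon)-F(\epsilon)=o_P(\sqrt n).$$

*Proof* Let $N=\lceil\sqrt n/\tau\rceil=o(\sqrt n)$ and $A>\max\{|z|:(z,\sigma)\in\mathcal M\}$. By Lemma 2(d), $n^{-1}\sum_i\Pr(|u_i|>A)\to0$ under the joint law of the data and a posterior draw. So for $j=1,\dots,K-1$ we can choose a nonrandom boundary $k$ within $n/(4K)$ of $jn/K$ such that
$$G=\{|u_k|\le A,\ |u_{k+N}|\le A\}$$
has posterior probability tending to one.

Let $\Pi^0$ be the prior under which $u$ itself is $\tau(\zeta+B)$. The log-density of $\Pi$ with respect to $\Pi^0$ is normal under both laws, with mean and variance $O(\tau^{-2})$. For each $\delta>0$, its absolute value is therefore below $\delta\sqrt n$ outside a set negligible under both. By Lemma 2(a), we may use $\Pi^0$ in place of $\Pi$ at a cost $o_P(\sqrt n)$. As $\Pi^0$ is symmetric, this settles the case $e\equiv-1$.

Let $\epsilon'$ be $\epsilon$ with the signs after one boundary $k$ reversed. We transform $\int_Ge^{\ell_\epsilon}\mathrm d\Pi^0$ in three steps.

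1. Delete the likelihood factors with $k<i<k+N$, and integrate out these $u_i$. This lowers the logarithm by at most $CN$.
2. Substitute $-u_i$ for $u_i$ when $i\ge k+N$. This turns $\epsilon$ into $\epsilon'$. In the prior density it affects only the factor for $u_{k+N}-u_k$, whose variance is $\tau^2N/n$. On $G$ the logarithm changes by at most $2A^2n/(\tau^2N)\le2A^2N$.
3. Restore the deleted factors, using $\epsilon'$. Given the other coordinates, the missing $u_i$ form a Brownian bridge with $\mathrm E|u_i|\le A+1$. By Jensen's inequality, the loss is at most $C\sum_{k<i<k+N}(1+|\epsilon_i|)$.

Hence $F(\epsilon')\ge F(\epsilon)-o_P(\sqrt n)$. Reversal is an involution that preserves the law of $\epsilon$, so the opposite inequality also holds. Every $e$ is a composition of at most $K$ reversals of the kinds considered. □

#### 4.5.2 Perturbing the error distribution

Let $h$ be the indicator of a bounded interval, and put
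$$d_\sigma(y,z)=\rho_\sigma(y-z)-\rho_\sigma(y+z),\qquad\bar d(z,\sigma)=\mathrm E\,h(\epsilon)d_\sigma(\epsilon,z).$$
The function $d_\sigma$ is odd in $y$, and $|d_\sigma(y,z)|\le C|y|$.

**Lemma 9** *For every interval $I\subset[0,1]$, $n^{-1}\sum_{x_i\in I}\bar d(u_i,\sigma)\to_\Pi0$.*

*Proof* For $c\in\{-1,0,1\}^n$, form $y^c$ by reversing each $y_i$ independently with probability $n^{-1/2}|c_i|h(c_iy_i)$. Let $\Delta(y,c)$ be the mean of $F(y^c)-F(y)$ over these reversals. For fixed $(u,\sigma)$, the corresponding mean of $\ell_{\epsilon^c}-\ell_\epsilon$ is $\sqrt n\,U_c$, where
$$U_c=n^{-1}\sum_i|c_i|h(c_i\epsilon_i)d_\sigma(\epsilon_i,u_i).$$
The variable $U_c$ is bounded. By Lemma 2(c) and symmetry,
$$U_c-n^{-1}\sum_ic_i\bar d(u_i,\sigma)\to_\Pi0.\tag{12}$$
For any parameter set $G$ of positive posterior probability, possibly depending on $\epsilon$, Jensen's inequality gives
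$$\Delta(\epsilon,c)\ge\log\Pi(G\mid Y)+\sqrt n\,\mathrm E(U_c\mid G,Y).\tag{13}$$

Now take $c_i=1_I(x_i)$. Fix $K$, and let $e$ have independent fair signs on the blocks of Lemma 8, independent of everything else. Denote the block lengths by $n_j$. We first bound $\mathrm E|\Delta(\epsilon,ec)|$.

The law of $\epsilon^c$ has density
$$\pi_c=\prod_i\{1+n^{-1/2}c_i\tilde h(\epsilon_i)\},\qquad\tilde h(y)=h(-y)-h(y),$$
with respect to that of $\epsilon$. Let $\bar\pi$ be the average of $\pi_{ec}$ over $e$. The usual second moment calculation for mixtures (Ingster and Suslina 2003) gives
$$\mathrm E\bar\pi^2\le\prod_j\cosh(n_j/n)\le e^{1/K}.$$
By (11),
$$|\mathrm E\Delta(\epsilon,ec)|=|\operatorname{Cov}(F(\epsilon),\bar\pi)|\le C\sqrt{n/K}.$$
Also, (12) and the independence of the block signs give $\mathrm E|U_{ec}|\le CK^{-1/2}+o(1)$. By (13) with $G$ the whole space, this bounds the mean of the negative part of $n^{-1/2}\Delta(\epsilon,ec)$. Combining the two bounds,
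$$\mathrm E|\Delta(\epsilon,ec)|\le C\sqrt{n/K}+o(\sqrt n).\tag{14}$$

Next we remove $e$. Given $\epsilon$ and $e$, the vectors $(e\epsilon)^c$ and $e\,\epsilon^{ec}$ have the same law. Therefore
$$\mathrm E|\Delta(e\epsilon,c)-\Delta(\epsilon,ec)|\le\mathrm E\{|F(e\epsilon)-F(\epsilon)|(1+\pi_{ec})\}=o(\sqrt n).$$
For the last step, $n^{-1/2}\{F(e\epsilon)-F(\epsilon)\}\to0$ in $L^{4/3}$ by Lemma 8 and (11), while $\mathrm E\pi_{ec}^4\le(1+C/n)^n$.

Since $e\epsilon$ has the law of $\epsilon$ and $K$ is arbitrary, (14) gives $\mathrm E|\Delta(\epsilon,c)|=o(\sqrt n)$. Taking $G=\{U_c>\delta\}$ in (13),
$$\Pi(U_c>\delta\mid Y)\le\exp\{\Delta(\epsilon,c)-\delta\sqrt n\}\to0$$
in probability. The same argument applies to $-c$, and (12) completes the proof. □

#### 4.5.3 Identifying the mean

Fix $I$ and let $\mu_n=n^{-1}\sum_{x_i\in I}\delta_{u_i}$. Realize all sample sizes on one probability space. Every subsequence has a further subsequence along which Lemma 2(d) and Lemma 9 hold almost surely, the latter for all $h$ with rational endpoints.

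Along it, the measures $\mu_n$ are tight and integrate $|z|$ uniformly. Let $(\mu,\sigma)$ be any limit point of $\mu_n$ and the scale. Then $\operatorname{supp}\mu\times\{\sigma\}\subset\mathcal M$, and the continuous function
$$y\mapsto\int d_\sigma(y,z)\,\mu(\mathrm dz)$$
vanishes on the support of $P$.

If that support is $\mathbb R$, integration over $[0,t]$ gives
$$0=\int\Big(\int_{-z}^z\rho_\sigma-\int_{t-z}^{t+z}\rho_\sigma\Big)\mu(\mathrm dz)=-2\rho_\sigma(t)\int z\,\mu(\mathrm dz)+O(1).$$
Letting $t\to\infty$ yields $\int z\,\mathrm d\mu=0$. Under W the function equals $(\mu\{a_*\}-\mu\{-a_*\})d_{\sigma_*}(y,a_*)$, and $v>0$ gives the same conclusion.

Thus $\int z\,\mathrm d\mu_n\to_\Pi0$. By Lemma 2(b) and (d), $\int_Iu\to_\Pi0$, and $\int(|u|-A)_+\to_\Pi0$ for large $A$. Approximating $g$ in $L^1$ by uniformly bounded step functions proves Theorem 3. □

## 5 Supplementary results

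### 5.1 An example with unknown scale

Assumption W can hold for an outlier mixture, however wide the range allowed for $\sigma$. Let
$$\phi_0(y)=\frac1{\pi\cosh y},\qquad\phi(y)=\frac12\phi_0(y)+\frac1{2\delta}\phi_0(y/\delta).$$

**Proposition 1** *Let $S$ be a compact interval in $(0,\infty)$ containing $[1/2,2]$, and let $P=\frac12N(-1,\varsigma^2)+\frac12N(1,\varsigma^2)$. Assumption W holds if $\delta$ and then $\varsigma$ are chosen small enough.*

*Proof* Since $|\phi^{(j)}|\le C_{j,\delta}\phi$, the derivatives of $\rho$ are bounded. First let $\varsigma=0$, and write $z=1+\delta t$ for $z\ge0$. As $\phi((1+z)/\sigma)\le C$ uniformly in $\delta$,
$$M(z,\sigma)-\tfrac12\log\delta\ge-\tfrac12\log\{\phi_0(t/\sigma)+\delta\}-C .$$
As $\delta\to0$, the left side converges locally in $C^2$, up to an additive constant, to
$$\tfrac12\log\cosh(t/\sigma)+\tfrac12\log\cosh(2/\sigma)+\log\sigma .$$
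This function has a unique minimizer, given by $t=0$ and $\sigma=\tanh(2/\sigma)\in(1/2,1)$, and its Hessian there is positive definite. The lower bound keeps the minimizing values of $t$ bounded.

Hence, for small $\delta$, $M$ has a unique and nondegenerate minimizer with $z\ge0$. Moreover $a_*\to1$ and $|\xi_i^*|\sim\frac12\log(1/\delta)$, so $v>0$. Finally, a small $\varsigma$ perturbs $M$ slightly, both uniformly and locally in $C^2$, and preserves these properties. □

### 5.2 Support of the limit

Under a Brownian prior, no pattern of spurious jumps is excluded.

**Proposition 2** *In Theorem 2, $\Pr(\|\hat s-s\|_1<\varepsilon)>0$ for every $s\in\mathcal S$ and $\varepsilon>0$.*

*Proof* Let $f(x)=A\int_0^xs$ with $A>0$. With positive probability, $\|vW-f\|_\infty\le\gamma/2$. On this event, (10) gives
$$A-\gamma\{2J(s)+1\}\le H_{vW}(s)\le H_{vW}(\hat s)\le A-A\|\hat s-s\|_1+\gamma .$$
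Take $A$ large. □

On the whole line, the corresponding Ising configuration changes sign at the Brownian extrema that are separated by rises and falls exceeding $\gamma/v$. These extrema form the renewal process of Neveu and Pitman (1989); see Collin et al. (2023).

### 5.3 Bayes estimates

**Proposition 3** *The conclusions about $\eta$ in Theorems 1–3 hold in probability with $\eta$ replaced by its posterior mean.*

*Proof* By (1), with high probability $\ell\le Cn-c\sum|u_i|$. Combine this with Lemma 2(a) and the concentration bound in the proof of Lemma 2(b). With high probability, $\Pi(\|u\|_1>t\mid Y)\le e^{Cn-cnt}$ for all $t\ge1$. Thus $\mathrm E(\|u\|_1^2\mid Y)=O_P(1)$, and the result follows by uniform integrability and Jensen's inequality. □

## 6 Conclusions

When a symmetric error density is misspecified, the Kullback-Leibler criterion can leave the sign of the bias undetermined at every covariate value. We have shown how the prior resolves this at order $\sqrt n$. A smooth Gaussian prior gives one random sign, a Brownian prior gives finitely many random sign changes, and a rough Brownian prior restores consistency of integrals. In the first two cases the posterior concentrates, so its spread gives no warning that its location is determined by the noise.

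Our results concern convergence in probability, an equally spaced design and a compactly supported prior on the scale. The rough case is proved for rescaled Brownian motion. We expect Theorem 3 to hold also for fractional Brownian priors with Hurst index below $1/2$, but our proof of Lemma 8 uses the Markov property and does not cover them.

## References

Aizenman, M., Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, *130*, 489–528.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *The Annals of Mathematical Statistics*, *37*, 51–58.

Bertini, L., Buttà, P., Di Gesù, G. (2024). Asymptotics of the $\phi^4_1$ measure in the sharp interface limit. arXiv:2407.02225.

Box, G. E. P., Tiao, G. C. (1968). A Bayesian approach to some outlier problems. *Biometrika*, *55*, 119–129.

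Choi, T. (2009). Asymptotic properties of posterior distributions in nonparametric regression with non-Gaussian errors. *Annals of the Institute of Statistical Mathematics*, *61*, 835–859.

Collin, O., Giacomin, G., Hu, Y. (2023). Infinite disorder renormalization fixed point for the continuum random field Ising chain. arXiv:2305.12413.

Collin, O., Giacomin, G., Hu, Y. (2024). The random field Ising chain domain-wall structure in the large interaction limit. arXiv:2401.03927.

Fisher, D. S., Le Doussal, P., Monthus, C. (2001). Nonequilibrium dynamics of random field Ising spin chains: exact results via real space renormalization group. *Physical Review E*, *64*, 066107.

Freedman, D., Diaconis, P. (1982). On inconsistent M-estimators. *The Annals of Statistics*, *10*, 454–461.

Imry, Y., Ma, S. (1975). Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, *35*, 1399–1401.

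Ingster, Y. I., Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Khoshnevisan, D., Shi, Z. (1998). Chung's law for integrated Brownian motion. *Transactions of the American Mathematical Society*, *350*, 4253–4264.

Kleijn, B. J. K., van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *The Annals of Statistics*, *34*, 837–877.

Kushner, H. J. (1984). *Approximation and weak convergence methods for random processes*. Cambridge: MIT Press.

Modica, L., Mortola, S. (1977). Un esempio di Γ-convergenza. *Bollettino della Unione Matematica Italiana B*, *14*, 285–299.

Neveu, J., Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités*, *23*, 239–247.

Orlandi, E., Picco, P. (2009). One-dimensional random field Kac's model: weak large deviations principle. *Electronic Journal of Probability*, *14*, 1372–1416.

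Rudelson, M., Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, *18*, no. 82.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics*, *3*, 1039–1074.

van der Vaart, A. W., van Zanten, J. H. (2007). Bayesian inference with rescaled Gaussian process priors. *Electronic Journal of Statistics*, *1*, 433–448.
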